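# An LP-Guided Pivoting Algorithm for the LCP with a Sufficient Matrix that Is Polynomial on Average over the Solvable Sign Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reversing the signs of complementary pairs turns a linear complementarity problem (LCP) of order $n$ into $2^n$ problems, of which only an exponentially small fraction may be solvable. For a sufficient matrix and an arbitrary right-hand side, we count exactly the solvable problems, and those among them with a bounded solution set. We then give a randomized algorithm that finds a maximally complementary solution of each solvable problem using $2n+4$ linear programs (LPs) and a sequence of principal pivots. Averaged uniformly over the *solvable* sign changes, the expected number of pivots is at most $n^2/2$, regardless of the handicap and of degeneracy. For integer data the expected running time is polynomial. Without the guidance of the LPs, the same pivoting scheme can have an exponential average over the solvable problems.

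**Keywords** Linear complementarity problem, sufficient matrix, maximally complementary solution, regularization, average-case complexity.

**AMS subject classifications** 90C33, 90C60, 68Q25.

## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, put $\mathcal I:=\{1,\dots,n\}$ and
$$\mathcal F:=\{(x,s)\in\mathbb R^{2n}: s=Mx+q\}.$$
The problem LCP$(M,q)$ asks for a point of $\mathcal F$ with $x,s\ge0$ and $x^Ts=0$. A solution is *maximally complementary* if no solution has more nonzero components.

The matrix $M$ is *column sufficient* if the products $u_i(Mu)_i$, $i\in\mathcal I$, all vanish whenever they are all nonpositive. It is *row sufficient* if $M^T$ is column sufficient, and *sufficient* if it has both properties [5]. By Väliaho's theorem [19], $M$ is sufficient exactly when, for some $\kappa\ge0$,
$$u^TMu+4\kappa\sum_{i\in\mathcal I}\max\{u_i(Mu)_i,0\}\ge0\qquad\forall u\in\mathbb R^n.\tag{1.1}$$
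The least such $\kappa$ is the *handicap* of $M$. The class contains the positive semidefinite matrices. It also contains the *P-matrices*, for which $\max_i u_i(Mu)_i>0$ whenever $u\ne0$.

No polynomial-time algorithm is known for sufficient LCPs. The interior-point bound of Kojima, Megiddo, Noma, and Yoshise [10] is linear in $\kappa$, which can be exponentially large [7]. E.-Nagy and Végh [8] replaced $\kappa$ by its best value under diagonal scaling, and Ma, Végh, and Vladu [12] reduced the dependence to $\sqrt{1+\kappa}$. Both bounds remain exponential in general.

Sun and Huang [17] gave a smoothing Newton algorithm that can reach a maximally complementary solution of any solvable sufficient LCP in finitely many steps. Most earlier smoothing algorithms also needed the solution set to be bounded. Their method combines a regularization, which keeps the iterates bounded on solvable problems, with a projection test, which guesses the vanishing variables and examines the resulting linear system. We ask how many problems satisfy their hypothesis, how many of these violate the older one, and how hard a typical problem satisfying their hypothesis is.

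To make this precise, let $D_\sigma$ be the diagonal sign matrix of $\sigma\in\{+,-\}^n$, and define
$$\mathrm{LCP}_\sigma:=\mathrm{LCP}(D_\sigma MD_\sigma,D_\sigma q),\qquad \Sigma:=\{\sigma:\mathrm{LCP}_\sigma\text{ is solvable}\}.$$
All these problems have the same handicap. Averaging over $\sigma$ is the classical sign-invariant model. Under sign-invariance and nondegeneracy assumptions, Todd [18] proved that the lexicographic Lemke algorithm takes $O(n^2)$ pivots on average. Related bounds for linear programming are in [1, 2].

These averages include the unsolvable problems, which is a well-known weakness of the model [15]. Restricting such a bound to $\Sigma$ costs a factor $2^n/|\Sigma|$, which can be exponential. Conditional averages are known in linear programming for the length of a parametric path (Adler and Haimovich; see [15]) and for the curvature of the central path [6]. They do not cover the work of reaching the start of the path. We know of no earlier polynomial bound for sufficient LCPs conditioned on solvability.

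Our average-case analysis uses the following model.

**Assumption 1.1** *The matrix $M$ is sufficient, $q$ is arbitrary, and $\sigma$ is uniformly distributed on $\Sigma$.*

Call $I\subseteq\mathcal I$ *consistent* if some point of $\mathcal F$ has $s_I=0$ and $x_{\mathcal I\setminus I}=0$, that is, if $q_I$ lies in the range of $M_{II}$. This says that the projection subproblem of [17] is feasible for the partition $(I,\mathcal I\setminus I,\emptyset)$. The empty set is always consistent. For sufficient $M$ we prove the following.

- The number of solvable sign changes equals the number of consistent sets. The number with an unbounded solution set is twice the number of consistent sets $I$ for which $M_{II}$ has odd nullity.
- Under Assumption 1.1, a randomized algorithm finds a maximally complementary solution with $2n+4$ LPs and at most $n^2/2$ expected pivots. For integer data it runs in expected polynomial time.

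We also show that the classical unguided scheme can have an exponential average on $\Sigma$. Moreover, an expected polynomial bound for independent signs with a fixed bias would give a Las Vegas polynomial-time algorithm for all P-matrix LCPs.

For P-matrices every sign change is solvable, and the quadratic bound is in essence Todd's. We also borrow the idea of counting almost complementary bases from [1, 2, 18]. The new ingredients are a reduction of the dimension that preserves the uniform distribution on solvable problems exactly, and a proof that every basis met on the way can be charged to consistent sets.

Section 2 proves the counting formulas and studies a regularization. Section 3 states the algorithm, Section 4 analyzes it, and Section 5 contains final remarks.

We write $z=(x,s)$, call $(x_i,s_i)$ the *$i$th pair*, and set $\langle z,z'\rangle:=x^Ts'+s^Tx'$. The *support* of $z$ is the set of its nonzero coordinates. The identity matrix is $E$, the vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. The nullity of $M_{II}$ is $\nu(I)$, with $\nu(\emptyset)=0$.

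## 2 The Pattern Reformulation and Its Properties

Consider four subsets of the plane:
$$C_\pm:=\{(a,b):\pm a\ge0,\ \pm b\ge0,\ ab=0\},\qquad C_{\mathsf B}:=\{(a,b):b=0\},\qquad C_{\mathsf N}:=\{(a,b):a=0\}.$$
We call $+,-$ *signs* and $\mathsf B,\mathsf N$ *letters*. A *pattern* is a word $\pi\in\{+,-,\mathsf B,\mathsf N\}^n$, and $\pi[k{:}c]$ denotes $\pi$ with its $k$th entry replaced by $c$. A point $z$ *obeys $\pi$ at $i$* if $(x_i,s_i)\in C_{\pi_i}$.

Let $\mathcal S(\pi)$ be the set of points of $\mathcal F$ that obey $\pi$ at every index, and call $\pi$ *solvable* if this set is nonempty. Dropping the conditions $x_is_i=0$ at the sign entries gives a polyhedron $\mathcal R(\pi)\supseteq\mathcal S(\pi)$.

Let $\Pi_k$ be the set of solvable patterns consisting of $k$ signs followed by $n-k$ letters. The map $(x,s)\mapsto(D_\sigma x,D_\sigma s)$ carries $\mathcal S(\sigma)$ onto the solution set of $\mathrm{LCP}_\sigma$, so $\Pi_n=\Sigma$. The patterns in $\Pi_0$ correspond to the consistent sets $I=\{i:\pi_i=\mathsf B\}$. For such a pattern, $\mathcal S(\pi)$ is an affine space of dimension $\nu(I)$.

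If $z$ and $z'$ both obey $\pi$ at $i$, then $x_is_i'\ge0$, $x_i's_i\ge0$, and
$$(x_i-x_i')(s_i-s_i')=-x_is_i'-x_i's_i\le0.\tag{2.1}$$
The first proposition is the convexity argument of [5].

**Proposition 2.1** *Let $M$ be sufficient. Any $z,z'\in\mathcal S(\pi)$ satisfy $x_is_i'=x_i's_i=0$ for all $i$, and $\mathcal S(\pi)$ is a polyhedron.*

**Proof.** Column sufficiency, applied to $x-x'$, forces equality in (2.1). Hence one member of each pair vanishes on all of $\mathcal S(\pi)$. Adding these $n$ equations to $\mathcal R(\pi)$ describes $\mathcal S(\pi)$. □

We need two standard Euler characteristics. For the first see [3, Section I.7]. The second is the Euler characteristic with compact supports.

**Proposition 2.2** *There are linear functionals $\chi$ and $\chi_c$ on the span of the indicator functions of closed convex polyhedra with the following values. The functional $\chi$ equals $1$ on every nonempty polyhedron. The functional $\chi_c$ equals $1$ on a nonempty polytope, $0$ on an unbounded polyhedron containing no line, and $(-1)^d$ on an affine space of dimension $d$.*

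**Theorem 2.3** *Let $M$ be sufficient, let $q$ be arbitrary, and let $N$ be the number of consistent sets.*

(i) *For every $\pi$ and $k$, the sets $\{\pi[k{:}+],\pi[k{:}-]\}$ and $\{\pi[k{:}\mathsf B],\pi[k{:}\mathsf N]\}$ contain equally many solvable patterns.*

(ii) *$|\Pi_k|=N$ for $0\le k\le n$. In particular, $|\Sigma|=N$.*

(iii) *The number of $\sigma$ for which $\mathcal S(\sigma)$ is nonempty and bounded is $\sum_{I\text{ consistent}}(-1)^{\nu(I)}$.*

**Proof.** In the plane we have $1_{C_+}+1_{C_-}=1_{C_{\mathsf B}}+1_{C_{\mathsf N}}$, the origin being counted twice on each side. Therefore
$$1_{\mathcal S(\pi[k:+])}+1_{\mathcal S(\pi[k:-])}=1_{\mathcal S(\pi[k:\mathsf B])}+1_{\mathcal S(\pi[k:\mathsf N])}.\tag{2.2}$$
All four sets are polyhedra, so applying $\chi$ gives (i). Summing (i) over the entries other than the $k$th gives $|\Pi_k|=|\Pi_{k-1}|$, and hence (ii).

Using (2.2) at every index yields
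$$\sum_{\sigma\in\{+,-\}^n}1_{\mathcal S(\sigma)}=\sum_{\alpha\in\{\mathsf B,\mathsf N\}^n}1_{\mathcal S(\alpha)}.$$
Each $\mathcal S(\sigma)$ lies in an orthant and so contains no line. Applying $\chi_c$ gives (iii). □

Subtracting the count in (iii) from $N$ gives the number of unbounded solution sets stated in the introduction. For a P-matrix and nondegenerate $q$, part (ii) reflects the known bijection between complementary bases and sign vectors [16]. The argument follows the tradition of the counting formulas of Zaslavsky [21] and Lawrence [11].

We next regularize the problem. For $\rho\in\{\pm1\}^n$ and $t\in[0,1]$, put $p(t):=(\rho_1t^n,\rho_2t^{2n},\dots,\rho_nt^{n^2})$ and
$$A_t:=[\,-(M+tE)\ \ E\,],\qquad \mathcal F_t:=\{z:A_tz=q+p(t)\}.$$
The minors of $[\,M+tE\ \ q+p(t)\,]$ are polynomials in $t$. Call $\varepsilon\in(0,1]$ *admissible* if, for every $\rho$, each of these polynomials is identically zero or has no root in $(0,\varepsilon]$. Every sufficiently small $\varepsilon$ is admissible. For the rest of this section, fix $\rho$ and an admissible $\varepsilon$.

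**Proposition 2.4** *Let $M$ be sufficient and $0<t\le\varepsilon$.*

(i) *For each pattern $\pi$, exactly one point $z_t(\pi)\in\mathcal F_t$ obeys $\pi$ at every index.*

(ii) *If distinct points $z,z'\in\mathcal F_t$ obey $\pi$ at every index other than $k$, then $(x_k-x_k')(s_k-s_k')>0$.*

(iii) *Every point of $\mathcal F_t$ has at least $n$ nonzero coordinates.*

(iv) *If $z\in\mathcal F_\varepsilon$ has exactly $n$ nonzero coordinates, then exactly one point of $\mathcal F_t$ has its support contained in that of $z$. This point has the same sign vector as $z$.*

**Proof.** We use the following facts from [4]. A sufficient matrix has nonnegative principal minors, so $M+tE$ is a P-matrix. Principal pivots, principal submatrices, and sign changes preserve P-matrices. An LCP with a P-matrix has a unique solution, which is continuous in the data and piecewise linear in the right-hand side.

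For (i), pivot on the indices marked $\mathsf B$, delete all letter indices, and change signs at the indices marked $-$. What remains is an ordinary P-matrix LCP. Part (ii) follows from (2.1) and the definition of a P-matrix.

We claim that the columns of $A_t$ on the support of any point of $\mathcal F_t$ span $\mathbb R^n$. Otherwise $q+p(t)$ lies in the span of some $n-1$ independent columns of $A_t$. Let $W_\tau$ consist of the corresponding columns of $A_\tau$. Then
$$\det[\,W_\tau\ \ q+p(\tau)\,]=f_0(\tau)+\sum_{i=1}^n\rho_i\tau^{in}f_i(\tau),$$
where $f_0=\det[\,W_\tau\ \ q\,]$ and $f_1,\dots,f_n$ are the cofactors of the last column. Each $f_i$ has degree at most $n-1$, so the summands share no monomials. Some cofactor is nonzero. Thus the determinant is a nonzero polynomial that vanishes at $\tau=t$. Up to sign it is a minor of $[\,M+\tau E\ \ q+p(\tau)\,]$, contradicting admissibility.

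The claim gives (iii) and shows that the support in (iv) is a basis of $A_\varepsilon$. Cramer's rule and admissibility now give (iv). □

In particular, $z_t(\pi)$ has exactly one nonzero member in each pair, and its sign vector does not depend on $t\in(0,\varepsilon]$.

The next estimate is a version of the boundedness arguments for regularized paths in [17, 22].

**Lemma 2.5** *Let $M$ satisfy (1.1), and let $0<t\le1$, $z\in\mathcal F_t$, $\bar z\in\mathcal F$, and $c\ge0$. If $(x_i-\bar x_i)(s_i-\bar s_i)\le c$ for all $i$, then*
$$\|x-\bar x\|^2\le(1+4\kappa)\Big(\frac{2nc}{t}+\sum_{i\in\mathcal I}(1+|\bar x_i|)^2\Big).$$
*Consequently, if $\bar z$ and $c$ are fixed and $t\downarrow0$, then $A_0z\to q$.*

**Proof.** Put $u:=x-\bar x$ and $c_i:=c+\frac t2(1+|\bar x_i|)^2$. Since $Mu=s-\bar s-tu-t\bar x-p(t)$ and $|p_i(t)|\le t$,
$$u_i(Mu)_i\le c-tu_i^2+t|u_i|(1+|\bar x_i|)\le c_i-\tfrac t2u_i^2 .$$
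Inserting this in (1.1) gives $\frac t2\|u\|^2\le(1+4\kappa)\sum_ic_i$, which is the stated bound. It implies $tx\to0$, so $A_0z=q+p(t)+tx\to q$. □

**Lemma 2.6** *Let $M$ be sufficient and $\mathcal R(\pi)\ne\emptyset$.*

(i) *The pattern $\pi$ is solvable, and some point of $\mathcal S(\pi)$ has its support contained in that of $z_\varepsilon(\pi)$.*

(ii) *The points $z_t(\pi)$, $0<t\le\varepsilon$, are bounded.*

**Proof.** Take $\bar z\in\mathcal R(\pi)$ and $z=z_t(\pi)$. For each $i$ we have $(x_i-\bar x_i)(s_i-\bar s_i)\le\bar x_i\bar s_i$, so $A_0z_t(\pi)\to q$ by Lemma 2.5.

Let $K$ be the closure of the set of vectors having the sign vector of $z_\varepsilon(\pi)$. It contains every $z_t(\pi)$. The cone $A_0K$ is finitely generated and hence closed, so $q\in A_0K$. Every point of $K$ obeys $\pi$, and (i) follows.

For (ii), take $\bar z\in\mathcal S(\pi)$. By (2.1), Lemma 2.5 applies with $c=0$. □

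Thus one LP decides whether a pattern is solvable. For patterns without letters this is a theorem of [5].

## 3 The Pivoting Algorithm

The algorithm first replaces the signs by letters, one at a time, keeping the pattern solvable. It then restores the signs in the opposite order by pivoting in the regularized problem. A *complementary basis* consists of one variable from each pair, and a *pivot* exchanges the two members of one pair.

**Algorithm 3.1** *(An LP-Guided Pivoting Algorithm)*

**Step 1** If $\mathcal R(\sigma)=\emptyset$, stop and report that there is no solution. Otherwise take an admissible $\varepsilon$, draw $\rho\in\{\pm1\}^n$ uniformly, and set $\pi^n:=\sigma$.

**Step 2** For $k=n,\dots,1$, determine the letters $c$ for which $\mathcal R(\pi^k[k{:}c])\ne\emptyset$. Choose one of them uniformly at random and set $\pi^{k-1}:=\pi^k[k{:}c]$.

**Step 3** Compute $z:=z_\varepsilon(\pi^0)$ from one linear system, and take its support as the basis. For $k=1,\dots,n$, carry out the following *stage*.

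If $z$ obeys $\sigma$ at $k$, do nothing. Otherwise call the nonbasic member of pair $k$ the *driving variable*. Move it from zero in the direction $\sigma_k$, keeping $z\in\mathcal F_\varepsilon$ and all other nonbasic variables at zero. Whenever the basic member of a pair $j<k$ reaches zero, pivot on pair $j$ and continue. When the basic member of pair $k$ reaches zero, pivot on pair $k$ and end the stage.

**Step 4** Find $z^*\in\mathcal R(\sigma)$ whose support is contained in that of $z$.

**Step 5** Find a point $\hat z$ of maximal support in $\{w\in\mathcal R(\sigma):\langle w,z^*\rangle=0\}$. Return a point of maximal support in $\{w\in\mathcal R(\sigma):\langle w,\hat z\rangle=0\}$.

**Remark 3.2**

(i) The algorithm does not need to know $\sigma$ separately from the data of $\mathrm{LCP}_\sigma$. A run on $(D_\sigma MD_\sigma,D_\sigma q)$ with the all-plus pattern and perturbation signs $\rho$ is, after a change of variables, a run on $(M,q,\sigma)$ with perturbation signs $D_\sigma\rho$. These are again uniform and independent of $\sigma$. Admissibility is invariant under sign changes, and we use the same $\varepsilon$ for all $\sigma$.

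(ii) For integer data one may take $\varepsilon=1/\Lambda$, where
$$\Lambda:=\prod_{i\in\mathcal I}\Big(2+|q_i|+\sum_{j\in\mathcal I}|M_{ij}|\Big).$$
Indeed, each relevant minor is an integer polynomial $f$ whose coefficients have absolute sum at most $\Lambda$. If its lowest nonzero term has degree $r$, then $|f(t)|/t^r\ge1-(\Lambda-1)t>0$ on $(0,1/\Lambda]$.

(iii) One LP finds a point of maximal support in a nonempty polyhedron $\{w\ge0:Aw=b\}$ [9]. Maximize $e^Ty$ subject to $Aw=\lambda b$, $\lambda\ge1$, $0\le y\le w$, and $y\le e$, and take $w/\lambda$. The extra constraints in Steps 4 and 5 only set coordinates to zero. Hence the algorithm solves at most $2n+4$ LPs, whose coefficients are $0$, $\pm1$, and entries of $\pm M$ and $\pm q$.

The *correct letter* of $\pi$ at $k$ is the unique letter that $z_\varepsilon(\pi)$ obeys at $k$. If $\pi$ is solvable and $c$ is its correct letter, then $\pi[k{:}c]$ is solvable by Lemma 2.6(i). So the correct letter is always among those available in Step 2.

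A *$k$-breakpoint* of $\pi$ is a point of $\mathcal F_\varepsilon$ that obeys $\pi$ at every index other than $k$ and satisfies
$$x_ks_k<0\quad\text{and}\quad x_j=s_j=0\ \text{ for some } j<k.$$
By Proposition 2.4(iii), the index $j$ is unique, and every pair other than $j$ and $k$ has exactly one nonzero member. By Proposition 2.4(iv), a breakpoint is determined by its support. The number $b_k(\pi)$ of $k$-breakpoints is therefore finite.

**Lemma 3.3** *Let $M$ be sufficient. Whatever letters are chosen in Step 2, stage $k$ leads from $z_\varepsilon(\pi^{k-1})$ to $z_\varepsilon(\pi^k)$. It makes no pivot if the letter chosen at $k$ is the correct letter of $\pi^k$. Otherwise it makes at most $1+b_k(\pi^k)$ pivots.*

**Proof.** By uniqueness, the two points coincide exactly when the letter is correct. This is also exactly when the first point obeys $\sigma$ at $k$.

Suppose that the letter is not correct. Fixing the driving variable at a value $\lambda$ only shifts the right-hand side of the problem with pattern $\pi^{k-1}$. As in Proposition 2.4(i), there is a unique point $z(\lambda)\in\mathcal F_\varepsilon$ with this value that obeys $\pi^k$ away from $k$. It is continuous and piecewise linear in $\lambda$.

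We have $z(0)=z_\varepsilon(\pi^{k-1})$ and $z(\lambda^*)=z_\varepsilon(\pi^k)$ for some $\lambda^*\ne0$ of sign $\sigma_k$. The other member of pair $k$ has sign $-\sigma_k$ at $0$ and vanishes at $\lambda^*$. It is strictly monotone by Proposition 2.4(ii). Thus $x_ks_k<0$ strictly between $0$ and $\lambda^*$.

On this interval the basis can change only where a pair $j<k$ vanishes, that is, at a breakpoint. The support of a breakpoint is a basis of $A_\varepsilon$. Near the breakpoint, the path therefore lies on the two half-lines obtained by letting $x_j$ or $s_j$ move in the direction $\sigma_j$. Since the path is injective, it arrives along one half-line and leaves along the other. This is the pivot prescribed in Step 3.

Hence the stage follows $z(\lambda)$, pivoting once at each breakpoint that it meets and once at $\lambda^*$. □

## 4 Analysis of Algorithm 3.1

We first show that the output is always correct. We then bound the average number of pivots, and finally examine what happens without the guidance of Step 2 or with biased signs.

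### 4.1 Termination at a Maximally Complementary Solution

**Lemma 4.1** *Let $M$ be sufficient and $z^*\in\mathcal S(\sigma)$. Let $\hat z$ have maximal support in $\mathcal G:=\{z\in\mathcal R(\sigma):\langle z,z^*\rangle=0\}$. Then*
$$\mathcal S(\sigma)=\{z\in\mathcal R(\sigma):\langle z,\hat z\rangle=0\}.$$

**Proof.** We may assume that all entries of $\sigma$ are $+$. Let $z\in\mathcal S(\sigma)$ and $\lambda>0$, and put $u:=(x-x^*)-\lambda(\hat x-x^*)$. Proposition 2.1 and $\hat z\in\mathcal G$ give
$$u_i(Mu)_i=-\lambda(x_i\hat s_i+s_i\hat x_i)+\lambda^2\hat x_i\hat s_i .$$
By (1.1), $0\le\langle z,\hat z\rangle\le(1+4\kappa)\lambda\,\hat x^T\hat s$. Letting $\lambda\downarrow0$ proves one inclusion.

For the other inclusion it suffices to show that $\hat x+\hat s>0$. Suppose that $\hat x_k=\hat s_k=0$. Then pair $k$ vanishes on all of the convex set $\mathcal G$, so $k\in T:=\{i:x_i^*=s_i^*=0\}$.

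The feasible directions $(u,Mu)$ of $\mathcal G$ at $z^*$ are described by
$$(Mu)_i=0\ \text{ if }x_i^*>0,\qquad u_i=0\ \text{ if }s_i^*>0,\qquad u_i,(Mu)_i\ge0\ \text{ if }i\in T.$$
Each of them satisfies $u_k+(Mu)_k\le0$. By Farkas' lemma there are $a,b\in\mathbb R^n$ with $a+M^Tb=0$ and
$$a_i=0\ \text{ if }x_i^*>0,\qquad b_i=0\ \text{ if }s_i^*>0,\qquad a_T,b_T\ge0,\qquad a_k,b_k\ge1.$$
Then $b_i(M^Tb)_i=-a_ib_i\le0$ for all $i$, with strict inequality at $k$. This contradicts row sufficiency. □

**Theorem 4.2** *Let $M$ be sufficient. For every $q$, every $\sigma$, and all random choices, Algorithm 3.1 terminates. It returns a maximally complementary solution if $\sigma\in\Sigma$, and otherwise reports that there is no solution.*

**Proof.** Step 1 is correct by Lemma 2.6(i). Step 3 ends at $z_\varepsilon(\sigma)$ by Lemma 3.3. The point $z^*$ in Step 4 exists by Lemma 2.6(i), and its support makes it complementary. By Lemma 4.1, Step 5 returns a point of maximal support in $\mathcal S(\sigma)$. □

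### 4.2 The Average Number of Pivots

**Lemma 4.3** *Under Assumption 1.1, $\pi^k$ is uniformly distributed on $\Pi_k$ for each $k$, and is independent of $\rho$.*

**Proof.** The case $k=n$ is the assumption. Suppose that the claim holds for $k$, and fix all entries except the $k$th. By Theorem 2.3(i), they have the same number $m\in\{0,1,2\}$ of completions in $\Pi_k$ as in $\Pi_{k-1}$.

If $m>0$, Step 2 sends each of the former completions to a uniformly chosen one of the latter. Each of the latter thus has probability $m\cdot\frac1N\cdot\frac1m=\frac1N$. Step 2 does not use $\rho$. □

The next lemma lets us pass from almost complementary supports to consistent sets.

**Lemma 4.4** *Let $M$ be sufficient and $\alpha\in\{\mathsf B,\mathsf N\}^n$. If some point of $\mathcal F$ obeys $\alpha$ at every index other than $k$, then $\alpha[k{:}\mathsf B]$ or $\alpha[k{:}\mathsf N]$ belongs to $\Pi_0$.*

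**Proof.** The pairs $(x_k,s_k)$ of such points form a nonempty affine subspace of the plane. Every line meets a coordinate axis, so it suffices to show that this subspace is not a single point.

Suppose that it is. Put $I:=\{i\ne k:\alpha_i=\mathsf B\}$ and $J:=I\cup\{k\}$. For vectors $u$ supported in $J$, the equations $(Mu)_I=0$ then imply both $u_k=0$ and $(Mu)_k=0$.

The first implication gives a vector $y$ supported in $I$ with $(M^Ty)_I=0$ and $(M^Ty)_k=1$. The second gives a vector $y'$ supported in $J$ with $y'_k=1$ and $(M^Ty')_J=0$. For $w:=y'-y$, the product $w_i(M^Tw)_i$ equals $-1$ at $i=k$ and $0$ elsewhere. This contradicts row sufficiency. □

Call $\pi\in\Pi_k$ *two-sided* if both $\pi[k{:}\mathsf B]$ and $\pi[k{:}\mathsf N]$ are solvable. The following estimate is the main step. Its right-hand side involves $N$, although the regularized problem has $2^n$ complementary bases.

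**Lemma 4.5** *Let $M$ be sufficient. For every $q$, $\rho$, admissible $\varepsilon$, and $k\in\mathcal I$,*
$$\sum_{\pi\in\Pi_k\ \text{two-sided}}b_k(\pi)\le2(k-1)N.$$

**Proof.** Let $z$ be a $k$-breakpoint of a two-sided pattern $\pi$, and let $j<k$ be the index of its vanishing pair. For $i\ne j,k$, let $\beta_i$ be the unique letter that $z$ obeys at $i$. We give $z$ the *label* $(j,\beta)$.

The label determines the support of $z$, and hence $z$ itself. In turn, $z$ determines $\pi_i$ for $i\ne j,k$: this entry is the sign of the nonzero member of pair $i$ if $i<k$, and it is $\beta_i$ if $i>k$. Each label therefore contributes at most $4$ to the sum. It remains to show that at most $N/2$ labels occur for each $j$.

For $0<t\le\varepsilon$, Proposition 2.4(iv) gives a point $z^t\in\mathcal F_t$ with the sign vector of $z$. It obeys $\pi$ away from $k$, and $x_k^ts_k^t<0$. Write the $k$th pairs of $z_t(\pi[k{:}\mathsf B])$ and $z_t(\pi[k{:}\mathsf N])$ as $(\xi_t,0)$ and $(0,\eta_t)$. By Proposition 2.4(ii),
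$$(x_k^t-\xi_t)s_k^t>0\quad\text{and}\quad x_k^t(s_k^t-\eta_t)>0.$$
Together with $x_k^ts_k^t<0$, these inequalities give $|x_k^t|<|\xi_t|$ and $|s_k^t|<|\eta_t|$. Since $\pi$ is two-sided, $\xi_t$ and $\eta_t$ are bounded by Lemma 2.6(ii).

Fix $\bar z\in\mathcal S(\pi)$. The products $(x_i^t-\bar x_i)(s_i^t-\bar s_i)$ are nonpositive for $i\ne k$ by (2.1), and we have just seen that they are bounded for $i=k$. Lemma 2.5 gives $A_0z^t\to q$. Hence $q$ lies in the span of the columns of $A_0$ on the support of $z$.

Thus some point of $\mathcal F$ obeys $\beta$ away from $j$ and $k$ and has $x_j=s_j=0$. This point obeys both letters at $j$. Applying Lemma 4.4 once for each of these letters gives two distinct members of $\Pi_0$ that extend $\beta$. For fixed $j$, different words $\beta$ have different extensions. Since $|\Pi_0|=N$, at most $N/2$ words occur. □

**Theorem 4.6** *Let Assumption 1.1 hold. Algorithm 3.1 finds a maximally complementary solution of $\mathrm{LCP}_\sigma$ using $2n+4$ LPs, one initial linear system, and an expected number of at most $n^2/2$ pivots. If $M$ and $q$ are integral and $\varepsilon=1/\Lambda$, its expected running time is bounded by a polynomial in the binary length of $(M,q)$.*

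**Proof.** Condition on $\rho$. If $\pi^k$ is not two-sided, then only its correct letter is available, and stage $k$ makes no pivot. If $\pi^k$ is two-sided, then the correct letter is chosen with probability $1/2$. By Lemmas 3.3, 4.3, and 4.5, the expected number of pivots in stage $k$ is at most
$$\frac1N\sum_{\pi\in\Pi_k\ \text{two-sided}}\frac{1+b_k(\pi)}2\le\frac12+(k-1).$$
Summing over $k$ gives $n^2/2$.

For integer data, $A_\varepsilon$ and $q+p(\varepsilon)$ have polynomial binary length. Each pivot can be computed from these data and the current basis by linear algebra and a ratio test, so it takes polynomial time. The LPs have polynomial size by Remark 3.2(iii). □

By conditioning on the orbit under sign changes, the pivot bound extends to every sign-invariant distribution of sufficient LCPs conditioned on solvability, however small the probability of solvability is.

### 4.3 Unguided Pivoting and Biased Signs

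Consider the *unguided algorithm*, which always chooses $\mathsf N$ in Step 2 and runs Step 3 for every $\sigma$. It is a variable dimension scheme in the sense of Van der Heyden [20], closely related to the method analyzed in [18].

Its average over all $2^n$ sign vectors is at most $n(n+1)/4$ pivots. Indeed, stage $k$ has at most $(k-1)2^{k-2}$ possible labels. Each is met for at most two choices of $(\sigma_1,\dots,\sigma_k)$, because $\sigma_k$ must be the sign of $x_k$. The last pivot of the stage occurs with probability $1/2$, so the stage costs at most $k/2$ pivots on average.

This bound does not survive conditioning. The following example is built on Murty's matrix [14].

**Proposition 4.7** *For every $n=2d$ with $d\ge2$, there are a positive semidefinite integer matrix $M$ and an integer vector $q$ with the following property. For all sufficiently small $\varepsilon$, the unguided algorithm makes at least $\frac12(4/3)^d$ pivots on average over $\Sigma$.*

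**Proof.** Let $U$ be the $d\times d$ upper triangular matrix with ones on the diagonal and twos above it. Put $r_i:=2^i-2^d$ for $i<d$, $r_d:=-2^{d-1}$, and
$$M:=\begin{pmatrix}U&-E\\E&0\end{pmatrix},\qquad q:=\begin{pmatrix}r\\-e\end{pmatrix}.$$
Since $U+U^T=2ee^T$, the matrix $M$ is positive semidefinite.

The equation $s_{d+i}=x_i-1$ excludes $(\sigma_i,\sigma_{d+i})=(-,+)$, which leaves $3^d$ sign vectors. Grouping the indices $i$ and $d+i$ makes $M$ block triangular with diagonal blocks $\left(\begin{smallmatrix}1&-1\\1&0\end{smallmatrix}\right)$. So $M$ has $3^d$ nonzero principal minors, including the empty one, and each gives a consistent set. By Theorem 2.3, all $3^d$ remaining sign vectors are solvable. A fraction $(2/3)^d$ of them have $\sigma_1=\dots=\sigma_d=+$.

Consider stage $d$ for such a vector, first in the limit $\varepsilon=0$. The variable $x_d$ runs from $0$ to $2^{d-1}$, while $x_{d+1},\dots,x_n$ stay at zero. The differences $y_i:=s_i-x_i$ satisfy
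$$y_{d-1}=2x_d-2^{d-1},\qquad y_i=|y_{i+1}|-2^i\quad(i<d-1).$$
By downward induction, $y_i$ traverses $[-2^i,2^i]$ exactly $2^{d-1-i}$ times.

Each traversal gives a change of sign, which persists for small $\varepsilon$ by continuity and forces a pivot on pair $i$. Including its last pivot, the stage makes at least $2^{d-1}$ pivots. The average over $\Sigma$ is at least $(2/3)^d2^{d-1}$. □

The next result shows that replacing uniform signs by biased ones leads back to the worst-case problem. Its proof uses probability amplification in the manner of Moore and Shannon [13].

**Proposition 4.8** *Fix a rational $\theta\in(0,1)$ with $\theta\ne1/2$, and let each $\sigma_i$ independently equal $-$ with probability $\theta$. Suppose that an algorithm solves $\mathrm{LCP}_\sigma$ in expected polynomial time for every integer P-matrix $M$ and integer vector $q$. Then a Las Vegas algorithm solves every integer P-matrix LCP in expected polynomial time.*

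**Proof.** Replacing $q$ by $-q$ reverses all signs, so we may assume that $\theta<1/2$. Let LCP$(U,r)$ be a P-matrix problem of order $d$.

For each $i\le d$, take a complete binary tree with $h$ levels of nodes. Give each node $g$ a variable $y_g$, and let $\xi\in\mathbb R^d$ collect the variables at the roots. Each node has two inputs $a_g,b_g$. At a leaf of tree $i$ they are $0$ and $(\xi-U\xi-r)_i$. At any other node they are the variables of its two children. Define
$$x_g:=y_g-a_g,\qquad s_g:=y_g-b_g.$$
The map $y\mapsto x$ is triangular with unit diagonal, so $s=Mx+q$ for integer data $M,q$.

To see that $M$ is a P-matrix, set $r=0$ and suppose that $x_gs_g\le0$ for all $g$. Then every $y_g$ lies between its inputs, so $\xi_i$ lies between $0$ and $\xi_i-(U\xi)_i$. This gives $\xi_i(U\xi)_i\le0$ for all $i$. Hence $\xi=0$, and then $y=0$ and $x=0$.

At the point of $\mathcal S(\sigma)$, a node with sign $+$ takes the maximum of its inputs, and a node with sign $-$ takes the minimum. Call a leaf *good* if its sign is $+$. Call another node good if both its children are good, or if its sign is $+$ and one child is good. By induction, every good node of tree $i$ has the value $\max\{0,(\xi-U\xi-r)_i\}$. If all roots are good, then $\min\{\xi,U\xi+r\}=0$, so $\xi$ solves LCP$(U,r)$.

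Let $\delta_l$ be the probability that a node on level $l$, counted from the leaves, is not good. Then $\delta_1=\theta$ and
$$\delta_{l+1}=\delta_l^2+2\theta\delta_l(1-\delta_l)=\big(2\theta+(1-2\theta)\delta_l\big)\delta_l .$$
Inductively $\delta_{l+1}\le\gamma\delta_l$, where $\gamma:=2\theta+(1-2\theta)\theta<1$. Thus some $h=O(\log(2d))$ gives $d\delta_h\le1/2$, and then $(M,q)$ has polynomial size.

Draw $\sigma$, run the assumed algorithm, and test $\xi$. Repeat until the test succeeds. The trials are independent, each has polynomial expected cost, and each succeeds with probability at least $1/2$. □

## 5 Final Remarks

The solvability hypothesis of Sun and Huang and their projection test are tied together by an exact count: a sufficient LCP has as many solvable sign changes as consistent index sets. The count holds one index at a time, which allows the dimension to be reduced without changing the uniform distribution. Boundedness of the regularized solutions then lets every pivot be charged to consistent sets. The handicap enters the proofs only through limits, so it appears neither in the algorithm nor in its bound.

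Theorem 4.6 is an average-case result and gives no polynomial worst-case bound. Since the algorithm calls an LP solver, it also gives no new complexity result for linear programming or monotone LCPs. Its new content concerns nonmonotone sufficient matrices with singular principal submatrices, where solvable sign changes can be rare.

Two questions remain open. The first is whether the LPs can be replaced by a number of pivots that is polynomial in $n$ on average over $\Sigma$. The second concerns the average over the set $\Sigma_b$ of sign changes with a nonempty bounded solution set. When $\Sigma_b\ne\emptyset$, Theorem 4.6 gives only the bound $n^2|\Sigma|/(2|\Sigma_b|)$. For $q$ outside finitely many proper subspaces, every consistent $I$ has $\nu(I)=0$, so $\Sigma_b=\Sigma$ by Theorem 2.3. We do not know whether a polynomial bound holds on $\Sigma_b$ for every $q$.

## References

[1] Adler, I., Karp, R.M., and Shamir, R., A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps, *J. Complexity*, 3 (1987), 372–387.

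[2] Adler, I. and Megiddo, N., A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension, *J. ACM*, 32 (1985), 871–895.

[3] Barvinok, A., *A Course in Convexity*, American Mathematical Society, Providence, 2002.

[4] Cottle, R.W., Pang, J.-S., and Stone, R.E., *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[5] Cottle, R.W., Pang, J.-S., and Venkateswaran, V., Sufficient matrices and the linear complementarity problem, *Linear Algebra Appl.*, 114/115 (1989), 231–249.

[6] Dedieu, J.-P., Malajovich, G., and Shub, M., On the curvature of the central path of linear programming theory, *Found. Comput. Math.*, 5 (2005), 145–171.

[7] de Klerk, E. and E.-Nagy, M., On the complexity of computing the handicap of a sufficient matrix, *Math. Program.*, 129 (2011), 383–402.

[8] E.-Nagy, M. and Végh, L.A., Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.

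[9] Freund, R.M., Roundy, R., and Todd, M.J., Identifying the set of always-active constraints in a system of linear inequalities by a single linear program, Working paper, Sloan School of Management, MIT, 1985.

[10] Kojima, M., Megiddo, N., Noma, T., and Yoshise, A., *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, Berlin, 1991.

[11] Lawrence, J., Lopsided sets and orthant-intersection by convex sets, *Pacific J. Math.*, 104 (1983), 155–173.

[12] Ma, H., Végh, L.A., and Vladu, A., Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

[13] Moore, E.F. and Shannon, C.E., Reliable circuits using less reliable relays, *J. Franklin Inst.*, 262 (1956), 191–208.

[14] Murty, K.G., Computational complexity of complementary pivot methods, *Math. Program. Stud.*, 7 (1978), 61–73.

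[15] Shamir, R., The efficiency of the simplex method: a survey, *Management Sci.*, 33 (1987), 301–334.

[16] Stickney, A. and Watson, L., Digraph models of Bard-type algorithms for the linear complementarity problem, *Math. Oper. Res.*, 3 (1978), 322–333.

[17] Sun, J. and Huang, Z.-H., A smoothing Newton algorithm for the LCP with a sufficient matrix that terminates finitely at a maximally complementary solution, *Optim. Methods Softw.*, 21 (2006), 597–615.

[18] Todd, M.J., Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems, *Math. Program.*, 35 (1986), 173–192.

[19] Väliaho, H., $P_*$-matrices are just sufficient, *Linear Algebra Appl.*, 239 (1996), 103–108.

[20] Van der Heyden, L., A variable dimension algorithm for the linear complementarity problem, *Math. Program.*, 19 (1980), 328–346.

[21] Zaslavsky, T., Facing up to arrangements: face-count formulas for partitions of space by hyperplanes, *Mem. Amer. Math. Soc.*, no. 154, 1975.

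[22] Zhao, Y.B. and Li, D., A globally and locally superlinearly convergent non-interior-point algorithm for $P_0$ LCPs, *SIAM J. Optim.*, 13 (2003), 1195–1221.
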